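# SHORT PROOFS OF STRONG CONVERGENCE FOR GENERAL ITERATIVE ALGORITHMS IN A CLASS OF SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jung's strong convergence theorem for a general implicit algorithm for a nonexpansive mapping with a fixed point. The space is reflexive, has a uniformly Gâteaux differentiable norm, and is either strictly convex or has the fixed point property on weakly compact convex sets. One estimate shows that the whole net has asymptotic radius zero, with no Banach limits, subsequences or comparison of cluster points. An averaged form of that estimate proves convergence of the explicit algorithms, under Jung's control conditions, without using the implicit net. There we assume that the viscosity mapping is a contraction, and we show by examples that strong pseudocontractivity is not enough.

*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J26.

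*Key words and phrases.* Nonexpansive mapping, viscosity approximation, asymptotic radius, strongly pseudocontractive mapping, uniformly Gâteaux differentiable norm.

## 1. Introduction

Let $E$ be a smooth real Banach space. For $x\in E$, write $J(x)$ for the unique functional with $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$. Let $C$ be a closed subspace of $E$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $Fix(T)$ is its set of fixed points. We call a bounded linear operator $A:C\to C$ *strongly positive* with constant $\bar\gamma>0$ if

$$\langle Ax,J(x)\rangle\ge\bar\gamma\|x\|^2,\qquad x\in C. \tag{1.1}$$

The definition in [6] also imposes an identity for $\|aI-bA\|$, which we shall not need.

Suppose that $T$ has a fixed point. Convergence of the path $x_t=tu+(1-t)Tx_t$ as $t\to0$ is due to Browder [2] and Halpern [4] in Hilbert spaces, and to Reich [13] in uniformly smooth spaces. Moudafi [11] replaced the anchor $u$ by a contraction, and Song and Chen [15] allowed a Lipschitz strong pseudocontraction. In Hilbert spaces, Marino and Xu [9] introduced the operator $A$ through the algorithms

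$$x_t=t\gamma h(x_t)+(I-tA)Tx_t \tag{1.2}$$

and

$$x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nA)Tx_n. \tag{1.3}$$

Jung [6] studied both in reflexive spaces with a uniformly Gâteaux differentiable norm, under hypothesis (H1) or (H2) of Section 2. His central result [6, Theorems 3.2 and 3.3] is that (1.2) converges when $h$ is continuous, bounded and strongly pseudocontractive with coefficient $k$, and $0<\gamma k<\bar\gamma$.

The usual proof of such a theorem chooses $t_n\to0$ and minimizes a limit of $\|x_{t_n}-z\|^2$ over $z$. It then derives a first-order condition at the minimizer, extracts a convergent subsequence, and uses a variational inequality to show that all cluster points agree. The limit is a Banach limit in [6, 18]. It is an upper limit in the proof of Morales [10], presented in [8, Section 3], which is the closest to ours.

Explicit algorithms are then treated by comparison with the path, as in Shioji and Takahashi [14] and in [6]. Kohlenbach and Leuştean [7] replaced the Banach limits of [14] by Cesàro means, but kept the path. Suzuki's reduction [17] of viscosity methods to a constant anchor takes convergence for a constant anchor as its input.

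This paper shortens both arguments.

For (1.2), we keep Morales's functional and his perturbation of its minimizer, but apply them to the whole net. We insert the basic inequality for $x_t$ *before* taking the upper limit. For $\phi(z)=\limsup_{t\to0}\|x_t-z\|^2$ and a minimizer $p\in Fix(T)$, this gives

$$\phi(p)\le(1-2cs)\phi(p)+o(s)\qquad(s\downarrow0)$$

with $c>0$. Hence $\phi(p)=0$, which is the desired convergence. This line replaces the first-order condition, the extraction of subsequences and the comparison of cluster points. Theorem 3.2 below contains [6, Theorems 3.2 and 3.3] in full.

For (1.3) and its averaged variant, we apply the same estimate to weighted means of $\|x_n-z\|^2$. The path and the interchange of limits in $t$ and $n$ then disappear. We have not found this argument in the literature. It proves [6, Theorems 3.4 and 3.6] when $h$ is a $k$-contraction. The proofs in [6] also use that assumption, although the statements omit it, and Example 3.5 shows that the statements fail without it.

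## 2. Preliminaries and lemmas

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each unit vector $v$, the quotient $(\|y+sv\|-\|y\|)/s$ converges as $s\to0$, uniformly over unit vectors $y$. The limit is then $\langle v,J(y)\rangle$. We use the following alternative hypotheses:

- **(H1)** every nonexpansive self-mapping of a nonempty weakly compact convex subset of $E$ has a fixed point;
- **(H2)** $E$ is strictly convex.

A mapping $h:C\to C$ is *bounded* if it maps bounded sets to bounded sets. It is *strongly pseudocontractive* with coefficient $k\in(0,1)$ if

$$\langle h(x)-h(y),J(x-y)\rangle\le k\|x-y\|^2,\qquad x,y\in C.$$

It is a *$k$-contraction* if it is $k$-Lipschitz, which implies both properties.

The four lemmas below are standard, and we prove them for completeness. Lemma 2.3 is the asymptotic center argument of [10, 13, 18], with the strictly convex case handled as in [6]. Lemma 2.4 is a form of Xu's lemma [20].

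**Lemma 2.1.** *Suppose the norm of $E$ is uniformly Gâteaux differentiable. For each $v\in E$,*

$$\|y-sv\|^2=\|y\|^2-2s\langle v,J(y)\rangle+o(s)\qquad(s\downarrow0), \tag{2.1}$$

*uniformly for $y$ in bounded sets. Moreover, $(v,y)\mapsto\langle v,J(y)\rangle$ is continuous.*

*Proof.* Let $0<\varepsilon<R$. By homogeneity, $\|y-sv\|=\|y\|-s\langle v,J(y)\rangle/\|y\|+o(s)$ uniformly for $\varepsilon\le\|y\|\le R$. Squaring gives (2.1) on this set. For $\|y\|<\varepsilon$, the remainder in (2.1) has modulus at most $4\varepsilon s\|v\|+s^2\|v\|^2$. As $\varepsilon$ is arbitrary, (2.1) follows.

By (2.1), $y\mapsto\langle v,J(y)\rangle$ is a locally uniform limit of continuous functions. Joint continuity follows from $|\langle v-v',J(y)\rangle|\le\|v-v'\|\|y\|$. $\square$

**Lemma 2.2.** *Let $A$ be a bounded linear operator satisfying (1.1), and let $\mu<\bar\gamma$. Then $\|I-tA\|\le1-\mu t$ for all small $t>0$.*

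*Proof.* Pairing with $J(y)$ gives $(1+t\bar\gamma)\|y\|\le\|(I+tA)y\|$. Taking $y=(I-tA)x$, we obtain

$$\|I-tA\|\le\frac{1+t^2\|A\|^2}{1+t\bar\gamma}=1-t\bar\gamma+O(t^2).\qquad\square$$

**Lemma 2.3.** *Let $E$ be reflexive and satisfy (H1) or (H2). Let $T:C\to C$ be nonexpansive with $Fix(T)\ne\emptyset$. Suppose $\phi:C\to\mathbb R$ is convex and continuous, $\phi(z)\to\infty$ as $\|z\|\to\infty$, and $\phi\circ T\le\phi$. Then some fixed point of $T$ minimizes $\phi$ over $C$.*

*Proof.* By reflexivity, the minimizers form a nonempty weakly compact convex set $K$. Since $\phi\circ T\le\phi$, we have $T(K)\subset K$. This settles the case (H1). Under (H2), a given $q\in Fix(T)$ has a unique nearest point $p$ in $K$. Since $Tp\in K$ and $\|Tp-q\|\le\|p-q\|$, we get $Tp=p$. $\square$

**Lemma 2.4.** *Let $\lambda_n\in[0,1]$ and $\sum\lambda_n=\infty$. Suppose real sequences satisfy*

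$$u_{n+1}\le(1-\lambda_n)u_n+\lambda_n\delta_n+\omega_n,\qquad\delta_n\to0,\qquad\sum|\omega_n|<\infty.$$

*Then $\limsup u_n\le0$.*

*Proof.* Induction on $n\ge m$ gives

$$u_n\le|u_m|\prod_{j=m}^{n-1}(1-\lambda_j)+\sup_{j\ge m}|\delta_j|+\sum_{j=m}^{n-1}|\omega_j|.$$

Let $n\to\infty$ and then $m\to\infty$. $\square$

## 3. Main results

The following assumptions are in force in this section:

- $E$ is a reflexive real Banach space with a uniformly Gâteaux differentiable norm, and satisfies (H1) or (H2);
- $C$ is a closed subspace of $E$, and $T:C\to C$ is nonexpansive with $Fix(T)\neq\emptyset$;
- $A:C\to C$ is a bounded linear operator satisfying (1.1);
- $h:C\to C$ is continuous, bounded and strongly pseudocontractive with coefficient $k\in(0,1)$;
- $0<\gamma<\bar\gamma/k$.

The limit of each algorithm will solve the variational inequality

$$p\in Fix(T),\qquad\langle(A-\gamma h)p,J(p-q)\rangle\le0\quad\text{for all }q\in Fix(T). \tag{3.1}$$

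It has at most one solution, because adding the inequalities for two solutions $p,p'$ gives $(\bar\gamma-\gamma k)\|p-p'\|^2\le0$.

Put

$$V=\gamma h-AT,\qquad G_t=T+tV=t\gamma h+(I-tA)T.$$

The mapping $V$ is continuous and bounded, and $Vp=-(A-\gamma h)p$ for $p\in Fix(T)$. Fix $c\in(0,\bar\gamma-\gamma k)$. By Lemma 2.2, there is $t_0\in(0,1/c)$ such that

$$\|I-tA\|+t\gamma k\le1-ct,\qquad0<t\le t_0. \tag{3.2}$$

Consequently,

$$\langle G_tx-G_ty,J(x-y)\rangle\le(1-ct)\|x-y\|^2,\qquad0<t\le t_0. \tag{3.3}$$

We begin with the implicit algorithm (1.2), which reads $x_t=G_tx_t$. Let $\{x_t\}_{0<t\le t_0}$ be any net of solutions in $C$. Exactly one such net exists, by (3.3) and Deimling's theorem [3] that a continuous strongly pseudocontractive self-mapping of a nonempty closed convex subset of a Banach space has a unique fixed point. That theorem serves only to define the net and enters none of the proofs below.

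**Proposition 3.1.** *For $q\in Fix(T)$ and $0<t\le t_0$,*

(a) $c\|x_t-q\|^2\le\langle Vq,J(x_t-q)\rangle$;

(b) $\langle Vx_t,J(x_t-q)\rangle\ge0$.

*Moreover, $\{x_t\}$ is bounded and $x_t-Tx_t\to0$ as $t\to0$.*

*Proof.* For (a), pair $x_t-q=G_tx_t-G_tq+tVq$ with $J(x_t-q)$ and use (3.3). For (b), pair $tVx_t=(x_t-q)-(Tx_t-q)$ with $J(x_t-q)$ and use $\|Tx_t-q\|\le\|x_t-q\|$. By (a), $\|x_t-q\|\le\|Vq\|/c$. Hence $\{Vx_t\}$ is bounded, and $x_t-Tx_t=tVx_t\to0$. $\square$

**Theorem 3.2.** *Under the standing assumptions, the net $\{x_t\}$ defined by (1.2) converges strongly, as $t\to0$, to the unique solution of (3.1).*

*Proof.* Define

$$\phi(z)=\limsup_{t\to0}\|x_t-z\|^2,\qquad z\in C.$$

Since the net is bounded, $\phi$ is convex, is Lipschitz on bounded sets, and tends to infinity with $\|z\|$. Since $\|x_t-Tz\|\le\|x_t-Tx_t\|+\|x_t-z\|$, we have $\phi\circ T\le\phi$. By Lemma 2.3, $\phi$ has a minimizer $p\in Fix(T)$.

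By (2.1) and Proposition 3.1(a), uniformly in $t$,

$$\begin{aligned}\|x_t-p-sVp\|^2&=\|x_t-p\|^2-2s\langle Vp,J(x_t-p)\rangle+o(s)\\&\le(1-2cs)\|x_t-p\|^2+o(s).\end{aligned}$$

For $0<s<1/(2c)$, taking upper limits as $t\to0$ gives

$$\phi(p)\le\phi(p+sVp)\le(1-2cs)\phi(p)+o(s).$$

Thus $2c\,\phi(p)\le o(s)/s$. Letting $s\downarrow0$ gives $\phi(p)=0$, that is, $x_t\to p$.

Finally, let $t\to0$ in Proposition 3.1(b). By Lemma 2.1, $\langle Vp,J(p-q)\rangle\ge0$ for all $q\in Fix(T)$, which is (3.1). $\square$

We turn to the two explicit algorithms of [6], which we write together as

$$x_1\in C,\qquad x_{n+1}=\alpha_n\gamma h(x_n)+\beta_nx_n+\bigl((1-\beta_n)I-\alpha_nA\bigr)Tx_n. \tag{3.4}$$

Here $\alpha_n\in(0,1)$ and $\beta_n\in[0,1)$. The next proof uses neither Theorem 3.2 nor the net $\{x_t\}$.

**Theorem 3.3.** *In addition to the standing assumptions, let $h$ be a $k$-contraction. Suppose that*

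(C1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$,

*and that one of the following holds:*

(C2) $\beta_n=0$ *for all $n$, and* $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$ *with* $\sigma_n\ge0$ *and* $\sum\sigma_n<\infty$;

(C3) $0<\liminf\beta_n\le\limsup\beta_n<1$.

*Then the sequence (3.4) converges strongly to the unique solution of (3.1).*

*Proof.* After discarding finitely many terms, we may assume that $t_n:=\alpha_n/(1-\beta_n)\le t_0$ for all $n\ge1$. Put

$$\lambda_n=c\alpha_n\in(0,1),\qquad S_n=\beta_nI+(1-\beta_n)G_{t_n}.$$

Then $x_{n+1}=S_nx_n$. By (3.2) and the assumption on $h$, the mapping $S_n$ is $(1-\lambda_n)$-Lipschitz. For $q\in Fix(T)$,

$$x_{n+1}-q=S_nx_n-S_nq+\lambda_nVq/c. \tag{3.5}$$

It follows by induction that $\|x_n-q\|\le\max\{\|x_1-q\|,\|Vq\|/c\}$. So $\{x_n\}$ is bounded and $L=\sup\|Vx_n\|$ is finite.

**Step 1.** *The residuals $d_n=Tx_n-x_n$ tend to zero.* This step is classical. Under (C2) we follow [19, 20]. Under (C3) we use the idea of Ishikawa [5] and Suzuki [16], phrased with functionals. In both cases,

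$$x_{n+1}-x_n=(1-\beta_n)d_n+\alpha_nVx_n. \tag{3.6}$$

Under (C2), we have $S_n=T+\alpha_nV$, and so

$$\|x_{n+2}-x_{n+1}\|\le(1-\lambda_{n+1})\|x_{n+1}-x_n\|+L|\alpha_{n+1}-\alpha_n|.$$

Lemma 2.4 gives $x_{n+1}-x_n\to0$, and then (3.6) gives $d_n\to0$.

Under (C3), let $D=\limsup\|d_n\|$, and choose $\eta>0$ with $\eta\le\beta_n\le1-\eta$ for large $n$. By (3.6),

$$\|d_{n+1}-\beta_nd_n\|=\|Tx_{n+1}-Tx_n-\alpha_nVx_n\|\le(1-\beta_n)D+o(1).$$

Hence, uniformly for $f$ in the unit ball of $E^*$,

$$\beta_n\bigl(D-\langle d_n,f\rangle\bigr)\le D-\langle d_{n+1},f\rangle+o(1).$$

Choose $n_i\to\infty$ and $\|f_i\|\le1$ with $\langle d_{n_i},f_i\rangle\to D$. By induction on $j$, the last inequality and the definition of $D$ give $\langle d_{n_i-j},f_i\rangle\to D$ for every fixed $j\ge0$. Summing (3.6), we obtain for every $m$

$$m\eta D\le\liminf_{i\to\infty}\langle x_{n_i}-x_{n_i-m},f_i\rangle\le2\sup_n\|x_n\|.$$

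Thus $D=0$.

**Step 2.** *The sequence converges to a fixed point.* For a real sequence $u=(u_j)$, define

$$M_1u=u_1,\qquad M_{n+1}u=(1-\lambda_n)M_nu+\lambda_nu_{n+1}.$$

Each $M_nu$ is a convex combination of $u_1,\dots,u_n$ with weights independent of $u$. By Lemma 2.4, $M_nu\to0$ whenever $u_j\to0$. Set

$$\phi(z)=\limsup_{n\to\infty}M_n\bigl(\|x_j-z\|^2\bigr)_j,\qquad z\in C.$$

As before, $\phi$ is convex and continuous, and tends to infinity with $\|z\|$. Step 1 gives $\|x_j-Tz\|^2\le\|x_j-z\|^2+o(1)$ as $j\to\infty$, so $\phi\circ T\le\phi$. By Lemma 2.3, $\phi$ has a minimizer $p\in Fix(T)$. Write

$$w=Vp/c,\qquad a_n=\|x_n-p\|^2,\qquad b_n=2\langle w,J(x_n-p)\rangle.$$

Pair (3.5), for $q=p$, with $2J(x_{n+1}-p)$, and use $2\sqrt{a_na_{n+1}}\le a_n+a_{n+1}$. This gives $2a_{n+1}\le(1-\lambda_n)(a_n+a_{n+1})+\lambda_nb_{n+1}$, that is,

$$a_{n+1}\le(1-\lambda_n)a_n+\lambda_n(b_{n+1}-a_{n+1}).$$

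Subtracting the recursion that defines $M_{n+1}(b-a)$, we see that $e_n=a_n-M_n(b-a)$ satisfies $e_{n+1}\le(1-\lambda_n)e_n$. Therefore

$$a_n+M_na\le M_nb+\varepsilon_n,\qquad\text{where }\varepsilon_n=e_1\prod_{j<n}(1-\lambda_j)\to0. \tag{3.7}$$

By (2.1), $\|x_j-p-sw\|^2=a_j-sb_j+o(s)$ uniformly in $j$. Apply $M_n$ and use $M_nb\ge M_na-\varepsilon_n$. For $0<s<1$, we get

$$\phi(p)\le\phi(p+sw)\le(1-s)\phi(p)+o(s).$$

Hence $\phi(p)=0$, that is, $M_na\to0$. By (3.7) and the Cauchy–Schwarz inequality,

$$a_n\le M_nb+\varepsilon_n\le2\|w\|\sqrt{M_na}+\varepsilon_n\to0.$$

So $x_n\to p$.

**Step 3.** *The limit solves (3.1).* Let $q\in Fix(T)$. The vector $x_{n+1}-q-\alpha_nVx_n$ equals $\beta_n(x_n-q)+(1-\beta_n)(Tx_n-q)$, so its norm is at most $\|x_n-q\|$. Pairing it with $2J(x_{n+1}-q)$ yields

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+2\alpha_n\langle Vx_n,J(x_{n+1}-q)\rangle.$$

By Lemma 2.1, the pairing on the right tends to $\langle Vp,J(p-q)\rangle$. If this limit were negative, summation and (C1) would give $\|x_n-q\|^2\to-\infty$. So it is nonnegative, which is (3.1). $\square$

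A uniformly smooth space is reflexive, has a uniformly Gâteaux differentiable norm, and satisfies (H1) by Baillon's theorem [1]. This gives the following special case.

**Corollary 3.4.** *Let $E$ be uniformly smooth, and let $C,T,A,h,\gamma$ satisfy the standing assumptions. Then (1.2) converges strongly to the unique solution of (3.1). So does (3.4), provided that $h$ is a $k$-contraction and (C1) holds together with (C2) or (C3).*

The contraction hypothesis cannot simply be deleted from Theorem 3.3.

**Example 3.5.** Take $E=C=\mathbb R$, $A=I$, $\gamma=\bar\gamma=1$ and $\alpha_n=1/(n+1)$. Every continuous nonincreasing function $h$ is bounded on bounded sets and strongly pseudocontractive with any coefficient $k\in(0,1)$.

(a) Let $Tx=-x$, $h(x)=-\max\{-1,\min\{x,1\}\}$, $\beta_n=0$ and $x_1=1$. Conditions (C1) and (C2) hold, but $x_{n+1}=-x_n$ for all $n$.

(b) Let $T=I$, $h(x)=-x^3$, $\beta_n=1/2$ and $x_1=3$. Conditions (C1) and (C3) hold, and $x_{n+1}=(1-\alpha_n-\alpha_nx_n^2)x_n$. By induction, $\alpha_nx_n^2\ge3$ and $|x_{n+1}|\ge2|x_n|$, so the sequence is unbounded.

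Thus [6, Theorems 3.4 and 3.6] fail if $h$ is only continuous, bounded and strongly pseudocontractive. In (a), $h$ even has bounded range. We make no claim about case (C3) for a general strong pseudocontraction with bounded range.

**Remark 3.6.** A recent preprint [12] asserts that every nonexpansive self-mapping of a nonempty closed bounded convex subset of a reflexive real Banach space has a fixed point. Granting that result, (H1) is automatic in our setting. Nothing above depends on it.
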